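\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\GAVD}{(GAVD$_{\gamma,\varepsilon}$)}

\begin{document}

\title[The exact damping condition]{The exact damping condition for a second order evolution equation with convex potential and Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a real Hilbert space, consider the system
\[
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\eps(t)\nabla U(x(t))=0,
\]
where $\Phi$ and $U$ are convex $C^1$ functions whose gradients are bounded on bounded sets, and $\eps$ decreases to $0$. The damping $\gamma\geq0$ is only assumed to be locally integrable: it may vanish, be switched on and off, or be unbounded. We prove that the energy tends to its infimum along all bounded trajectories of all such systems if and only if there are non-overlapping intervals $I_n$ with
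\[
|I_n|\to0,\qquad \int_{I_n}\gamma(t)\,dt\leq1,\qquad \sum_n\,\min_{\tau}\int_{I_n}\gamma(t)(t-\tau)^2\,dt=+\infty .
\]
The same condition is necessary and sufficient for the existence of a control $\eps$, depending only on $\gamma$, which makes every trajectory converge strongly to the minimizer of $U$ on $\operatorname{argmin}\Phi\neq\varnothing$, for all data with $U$ strongly convex and gradients of polynomial growth. Whenever the condition fails, we construct a strongly convex $C^1$ potential on $\R^{11}$ with a trajectory that stays away from the minimizer.
\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

In what follows, $\Hs$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Our subject is the system
\begin{equation}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\eps(t)\nabla U(x(t))=0,\qquad t\geq t_0, \tag{GAVD$_{\gamma,\varepsilon}$}
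\end{equation}
which Elloumi, May and Mnasri \cite{EMM} studied as a generalization of a system of Attouch, Chbani and Riahi \cite{ACR}. The friction is meant to drive $\Phi(x(t))$ to its infimum. The Tikhonov term is a small control, meant to force strong convergence to a chosen minimizer. We determine the damping coefficients for which these two mechanisms work.

Our standing assumptions are the following.
\begin{description}
\item[H$_1$] $\Phi,U:\Hs\to\R$ are convex, of class $C^1$ and bounded from below, and their gradients are bounded on bounded sets. We write $\Phi^*=\inf\Phi$, $U^*=\inf U$ and $S_\Phi=\operatorname{argmin}\Phi$.
\item[H$_2$] $\gamma:[t_0,+\infty)\to[0,+\infty)$ is locally integrable.
\item[H$_3$] $\eps:[t_0,+\infty)\to[0,+\infty)$ is absolutely continuous, nonincreasing, and tends to $0$. The case $\eps\equiv0$ is allowed.
\end{description}
A \emph{trajectory} is a $C^1$ function $x:[t_0,+\infty)\to\Hs$, with $x'$ locally absolutely continuous, which satisfies the equation almost everywhere. Its energy
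\[
W(t)=\tfrac12\|x'(t)\|^2+\Phi(x(t))-\Phi^*+\eps(t)\big(U(x(t))-U^*\big)
\]
satisfies
\begin{equation}\label{dW}
W'=-\gamma\|x'\|^2+\eps'\,(U(x)-U^*)\leq-\gamma\|x'\|^2 .
\end{equation}
Trajectories exist for all initial data if the gradients are locally Lipschitz or if $\dim\Hs<+\infty$. We never use uniqueness in the proofs of the theorems.

We begin with what is known. For constant $\gamma>0$ and $S_\Phi\neq\varnothing$, Alvarez \cite{Al} proved weak convergence when $\eps=0$. Attouch and Czarnecki \cite{AC} showed that a nonintegrable control, with $U=\frac12\|\cdot\|^2$, gives strong convergence to the minimizer of least norm. Cabot, Engler and Gadat \cite{CEG} brought out the role of the condition $\int^{+\infty}\gamma=+\infty$ for nonincreasing damping. Attouch and Cabot \cite{ACa} obtained rates and weak convergence under structural conditions on $\gamma$. For \GAVD{} itself one has the following result.

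\begin{theorem}[Elloumi, May and Mnasri]\label{ThEMM}
Suppose that $\nabla\Phi$ and $\nabla U$ are Lipschitz on bounded sets, and that $\gamma$ is positive and absolutely continuous, with $\gamma(t)\geq K_1/t$ and $\gamma'(t)\leq K_2/t^2$ for large $t$, where $K_1,K_2>0$. Then $W(t)\to0$ along every trajectory.
\end{theorem}

The same paper gives strong convergence results for $\gamma(t)=\alpha/t^\theta$. For power laws these have since been sharpened, see \cite{La} and, for the critical exponent, \cite{SC}.

Irregular damping has mostly been studied for oscillators with a single equilibrium. When $\inf\gamma>0$, Smith \cite{Sm} characterized the asymptotic stability of $x''+\gamma(t)x'+x=0$. Hatvani, Krisztin and Totik \cite{HKT} recast his condition by cutting time into pieces that carry equal amounts of damping. Without a positive lower bound, the friction can also fail by acting only when the particle is almost at rest. There are many sufficient conditions in this case, among them the cubic conditions for on--off damping of Smith \cite{Sm} and of Pucci and Serrin \cite{PS94}; see also \cite{PS93,HT,H96,H18}. To our knowledge, no necessary and sufficient condition has been given for nonlinear systems with an arbitrary $\gamma\geq0$.

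For a compact interval $I\subset[t_0,+\infty)$ of length $|I|$, define the \emph{mass} and the \emph{moment of inertia} of the damping on $I$ by
\[
m(I)=\int_I\gamma(t)\,dt,\qquad V(I)=\min_{\tau\in I}\int_I\gamma(t)(t-\tau)^2\,dt .
\]
The exact condition turns out to be the following one.
\begin{description}
\item[(D)] There are intervals $I_n=[a_n,b_n]$, $n\geq1$, with $t_0\leq a_n<b_n\leq a_{n+1}$, such that
\[
|I_n|\to0,\qquad m(I_n)\leq1,\qquad \sum_{n}V(I_n)=+\infty .
\]
\end{description}
Since $V(I)\leq m(I)|I|^2$, this forces $a_n\to+\infty$. The one series in (D) detects three different defects. If the damping is too weak, the masses are small. If it is too strong, the intervals of mass at most $1$ are too short. If it is concentrated near isolated instants, the moments are small even though the masses need not be.

Our first result says that (D) gives the minimization property.

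\begin{theorem}[Minimization property of \GAVD]\label{Min}
If {\rm(D)} holds, then $W(t)\to0$ along every bounded trajectory. Thus $x'(t)\to0$ and $\Phi(x(t))\to\Phi^*$.
\end{theorem}

All trajectories are bounded when $\Phi$ is coercive. Our second result needs no boundedness assumption. It shows that the Tikhonov term selects a minimizer as soon as it varies slowly with respect to the partial sums of $\sum V(I_n)$.

\begin{theorem}[Strong convergence property of \GAVD]\label{Strong}
Assume {\rm(D)}. Let $S_\Phi\neq\varnothing$, let $U$ be strongly convex, and let $p^*$ be the minimizer of $U$ on $S_\Phi$. Suppose that $\eps>0$ and that the numbers $\eps_n=\eps(a_n)$ satisfy
\begin{equation}\label{slow}
\frac1{\eps_{n+1}}-\frac1{\eps_n}=o\big(V(I_n)\big).
\end{equation}
Suppose also that either $\nabla\Phi$ and $\nabla U$ are globally Lipschitz, or
\begin{equation}\label{growth}
|I_n|\,M(1/\eps_n)=o(\sqrt{\eps_n}),\quad\text{where } M(R)=\sup_{\|x\|\leq R}\big(\|\nabla\Phi(x)\|+\|\nabla U(x)\|\big).
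\end{equation}
Then every trajectory converges strongly to $p^*$, and
\[
\tfrac12\|x'(t)\|^2+\Phi(x(t))-\Phi^*=o(\eps(t)).
\]
A control satisfying {\rm H$_3$}, \eqref{slow} and \eqref{growth} exists for each pair $(\Phi,U)$. One such control, depending only on $\gamma$, serves for all pairs whose gradients have polynomial growth.
\end{theorem}

For instance, with Lipschitz gradients one may take $\eps_n=\big(1+\sum_{k<n}V(I_k)\big)^{-p}$ for any $0<p<1$.

Our third result is the converse, and it is the hardest of the three. For $0<\eta<1$, an \emph{$\eta$-change of clock} is an increasing Lipschitz bijection $\varphi$ of $[t_0,+\infty)$ with $|\varphi'-1|\leq\eta$ almost everywhere. The damping $\gamma_\varphi=(\gamma\circ\varphi)\varphi'$ delivers the same masses as $\gamma$ on a slightly distorted schedule.

\begin{theorem}[Necessity of (D)]\label{Nec}
Assume that {\rm(D)} fails.
\begin{description}
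\item[Q$_1$] Let $\Hs=\R^{11}$, $U=\frac12\|\cdot\|^2$, and let $\eps$ be any function satisfying {\rm H$_3$}. There are a strongly convex $\Phi\in C^1(\R^{11})$, whose gradient has linear growth, and a bounded trajectory such that $\liminf_{t\to+\infty}\Phi(x(t))>\Phi^*$.
\item[Q$_2$] For every $\eta\in(0,1)$ there are $\omega>0$ and an $\eta$-change of clock $\varphi$ such that the scalar equation $x''+\gamma_\varphi(t)x'+\omega^2x=0$ has a solution whose energy does not tend to $0$.
\end{description}
\end{theorem}

Together, these theorems give the announced characterization.

\begin{corollary}[The exact damping condition]\label{Main}
For a locally integrable $\gamma\geq0$, each of the following properties is equivalent to {\rm(D)}.
\begin{description}
\item[P$_1$] For all $\Hs,\Phi,U,\eps$ satisfying {\rm H$_1$} and {\rm H$_3$}, $W(t)\to0$ along every bounded trajectory.
\item[P$_2$] For every strongly convex $\Phi\in C^1(\R^{11})$, all solutions of $x''+\gamma(t)x'+\nabla\Phi(x)=0$ converge to the minimizer.
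\item[P$_3$] There is a control $\eps$ satisfying {\rm H$_3$} such that all trajectories converge strongly to $p^*$ whenever $S_\Phi\neq\varnothing$, $U$ is strongly convex, and $\nabla\Phi,\nabla U$ have polynomial growth.
\item[P$_4$] For some $\eta\in(0,1)$, the equation $x''+\gamma_\varphi(t)x'+\omega^2x=0$ is asymptotically stable for all $\omega>0$ and all $\eta$-changes of clock $\varphi$.
\end{description}
\end{corollary}

\begin{proof}
Theorem \ref{Min} gives (D)$\Rightarrow$P$_1\Rightarrow$P$_2$, and Theorem \ref{Strong} gives (D)$\Rightarrow$P$_3$. A change of clock preserves masses and changes lengths and moments by bounded factors. So it preserves (D), and Theorem \ref{Min} gives (D)$\Rightarrow$P$_4$. If (D) fails, then Q$_1$ rules out P$_2$ (take $\eps=0$) and P$_3$, and Q$_2$ rules out P$_4$.
\end{proof}

\begin{remark}
Three limits of these statements should be kept in mind. Boundedness cannot be dropped from Theorem \ref{Min} (Remark \ref{unbounded}), although Theorem \ref{ThEMM} does not need it for its more regular dampings. The potential in Q$_1$ cannot always have a locally Lipschitz gradient (Remark \ref{reversible}); for such potentials, (D) is the exact condition for minimization that survives small errors of timing, by Theorem \ref{Min} and Q$_2$. Finally, the control in Theorem \ref{Strong} is not claimed to be the fastest one. For power law dampings, faster controls are allowed in \cite{La,SC}.
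\end{remark}

\section{The minimization property of \GAVD}

As in \cite{Al,EMM}, we work with the squared distance to a fixed point. We use it on short intervals, to show that the speed must leave the value $0$ at a linear rate. This is also the mechanism behind the cubic conditions of \cite{Sm,PS94}.

\begin{lemma}\label{window}
Let $I=[a,b]$ satisfy $m(I)\leq1$, and let $x''+\gamma x'+g=0$ on $I$. Suppose that there are $z\in\Hs$ and $M,R,E>0$ such that, on $I$,
\[
\|g\|\leq M,\qquad \|x-z\|\leq R,\qquad \tfrac12\|x'\|^2+\langle g,x-z\rangle\geq E .
\]
If $|I|\leq\min\{\sqrt E/(12M),\,R/\sqrt E\}$, then
\[
\int_I\gamma\|x'\|^2\,dt\geq\frac{E^2}{144R^2}\,V(I).
\]
\end{lemma}

\begin{proof}
If $\|x'\|\geq\sqrt E/12$ throughout $I$, the conclusion follows from $m(I)\geq V(I)/|I|^2\geq EV(I)/R^2$.

Otherwise, let $p(t)=\exp\int_a^t\gamma\in[1,e]$. Since $(px')'=-pg$, we have
\begin{equation}\label{harnack}
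\|x'(t)\|\leq e\|x'(s)\|+eM|I|\qquad(s,t\in I).
\end{equation}
Hence $\|x'\|\leq e\sqrt E/6\leq\sqrt E/2$ on $I$. The function $h=\frac12\|x-z\|^2$ then satisfies
\[
(ph')'=p\big(\|x'\|^2-\langle g,x-z\rangle\big)\leq p\big(\tfrac32\|x'\|^2-E\big)\leq-\tfrac12E .
\]
Let $\tau$ minimize $|ph'|$ on $I$. Since $ph'$ is decreasing, $\tau$ is either its zero or an endpoint of $I$, and in each case
\[
\tfrac12E|t-\tau|\leq|p(t)h'(t)|\leq eR\|x'(t)\|\qquad(t\in I).
\]
Squaring and integrating against $\gamma$ gives the conclusion, because $4e^2\leq144$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Min}]
By \eqref{dW}, $W$ decreases to a limit $W_\infty\geq0$, and $\int_{t_0}^{+\infty}\gamma\|x'\|^2<+\infty$. Suppose that $W_\infty>0$, and choose $z$ with $\Phi(z)-\Phi^*\leq W_\infty/4$. Put $g=\nabla\Phi(x)+\eps\nabla U(x)$. By convexity, for large $t$,
\[
\tfrac12\|x'\|^2+\langle g,x-z\rangle\geq W-(\Phi(z)-\Phi^*)-\eps\,(U(z)-U^*)\geq\tfrac12W_\infty .
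\]
Both $x$ and $g$ are bounded, and $|I_n|\to0$. So Lemma \ref{window} applies to all $I_n$ with $n$ large, with constants independent of $n$. Summing over $n$ gives $\sum V(I_n)<+\infty$, contrary to (D).
\end{proof}

We shall need a second form of (D). Call a compact interval \emph{$\delta$-admissible} if $|I|\leq\delta$ and $m(I)\leq1$. Let $S(\delta)$ be the supremum of $\sum V(I)$ over all finite families of non-overlapping $\delta$-admissible intervals.

\begin{lemma}\label{Sdelta}
Condition {\rm(D)} holds if and only if $S(\delta)=+\infty$ for every $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
Only the ``if'' part needs an argument. In any such family, the intervals which begin before a time $T$ contribute at most $m([t_0,T+1])$. Hence, for all $T$ and $j$, there is a finite non-overlapping family of $(1/j)$-admissible intervals in $[T,+\infty)$ with $\sum V(I)\geq1$. Placing such families one after another for $j=1,2,\dots$ gives (D).
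\end{proof}

\begin{remark}
Lemma \ref{Sdelta} and the bounds $\frac1{12}|I|^3\inf_I\gamma\leq V(I)\leq m(I)|I|^2$ make (D) easy to test, by cutting intervals into equal admissible pieces.
\begin{enumerate}
\item If $\sup_{[t,t+1]}\gamma\leq C\inf_{[t,t+1]}\gamma$ for all $t$, then (D) is equivalent to $\int^{+\infty}\gamma/(1+\gamma^2)\,dt=+\infty$.
\item If $\alpha_n\leq\gamma\leq K$ on non-overlapping intervals of lengths $T_n\leq1$, then $\sum\alpha_nT_n^3=+\infty$ implies (D), whatever $\gamma$ does elsewhere. This covers the dampings of Theorem \ref{ThEMM}.
\item If $\gamma\leq K$, then $V(I)\geq m(I)^3/(12K^2)$, so $\sum_n m([n,n+1])^3=+\infty$ implies (D). By H\"older's inequality, this holds when $\limsup t^{-2/3}\int_{t_0}^t\gamma>0$. Thus Hatvani's condition \cite{H96} for the linear oscillator applies to all coercive potentials satisfying H$_1$.
\end{enumerate}
\end{remark}

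\begin{remark}
In finite dimension and for $\eps=0$, convexity can be replaced by the restoring condition $\langle\nabla\Phi(x),x\rangle>0$ for $x\neq0$, which is the usual one in \cite{PS93,PS94}. Indeed, if $W_\infty>0$, then $(x,x')$ stays in a compact set not containing $(0,0)$, and Lemma \ref{window} applies with $z=0$. By Q$_1$, condition (D) is exact for this class too.
\end{remark}

\begin{remark}\label{unbounded}
Theorem \ref{Min} fails for unbounded trajectories. We use the classical device of changing the stiffness of a spring when it is relaxed. Take $\Hs=\R$, $\Phi=0$, $U(x)=x^2/2$, nonzero initial data, and repeat the following cycle for $n=1,2,\dots$ With $\eps=4^{-n}$ and $\gamma=0$, wait until $x'=0$. Set $\gamma=1$ for one unit of time, during which $|x'|^2\leq2\cdot4^{-n}W$, with $W$ the energy at the start of the cycle. Then set $\gamma=0$, wait until $x=0$, and lower $\eps$ to $4^{-n-1}$ in one unit of time, during which $x^2\leq2W$. By \eqref{dW}, the cycle removes at most the fraction $3\cdot4^{-n}$ of the energy. So $W_\infty>0$, although (D) holds.
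\end{remark}

\section{The strong convergence property of \GAVD}

Here Lemma \ref{window} is applied at the scale of the control.

\begin{proof}[Proof of Theorem \ref{Strong}]
We may assume that $\Phi^*=U^*=0$. Put $u^*=U(p^*)$, $g=\nabla\Phi(x)+\eps\nabla U(x)$ and $Z=W-\eps u^*$. By \eqref{dW} and convexity,
\begin{equation}\label{Z}
Z'\leq-\gamma\|x'\|^2+u^*|\eps'|,\qquad \tfrac12\|x'\|^2+\langle g,x-p^*\rangle\geq Z .
\end{equation}
Set
\[
Z_n=Z(a_n),\qquad y_n=\frac{Z_n}{\eps_n},\qquad d_n=\eps_nV(I_n),\qquad r_n=\frac{\eps_n}{\eps_{n+1}}-1 .
\]
Then $d_n\to0$, and \eqref{slow} says that $r_n=o(d_n)$. It also gives $1/\eps_n\leq D_n:=C_0+\sum_{k<n}V(I_k)$ for some $C_0>0$. Hence $d_n\geq\log(D_{n+1}/D_n)$, and $\sum d_n=+\infty$. By \eqref{Z},
\begin{equation}\label{between}
Z_{n+1}-u^*r_n\eps_n\leq Z(t)\leq Z_n+u^*r_n\eps_n\qquad(a_n\leq t\leq a_{n+1}).
\end{equation}

\textbf{Step 1.} We claim that for each $\eta>0$ there is $c>0$ such that, for large $n$,
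\begin{equation}\label{contract}
y_n\geq\eta\quad\Longrightarrow\quad y_{n+1}\leq(1-cd_n)y_n .
\end{equation}
Let $y_n\geq\eta$. The constants below may depend on $\eta$ but not on $n$. If $Z_{n+1}\leq\frac34Z_n$, then $y_{n+1}\leq\frac34(1+r_n)y_n$, which is enough. Otherwise \eqref{between} gives $Z\geq E:=Z_n/2$ on $I_n$ for large $n$. On $I_n$ we also have
\[
W\leq W(a_n)\leq(1+u^*/\eta)Z_n,\qquad U(x)\leq W/\eps_{n+1}\leq Cy_n .
\]
As $U$ is strongly convex and $y_n\geq\eta$, it follows that $\|x-p^*\|\leq R:=C_1\sqrt{y_n}$ on $I_n$. Note that $R/\sqrt E=C_1\sqrt{2/\eps_n}\geq|I_n|$ for large $n$.

Next we bound $g$ on $I_n$. In the Lipschitz case, the nonnegative functions $\Phi+\eps(t)U$ have $L$-Lipschitz gradients for a fixed $L$. Therefore $\|g\|^2\leq2LW\leq CE$. In the other case, $y_n\leq W(t_0)/\eps_n$ gives $\|x\|\leq1/\eps_n$ on $I_n$ for large $n$. So $\|g\|\leq M(1/\eps_n)$, while $E\geq\eta\eps_n/2$. In both cases $|I_n|\sup_{I_n}\|g\|=o(\sqrt E)$.

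Lemma \ref{window} now applies with $z=p^*$, and gives
\[
\int_{I_n}\gamma\|x'\|^2\geq\frac{Z_n^2\,V(I_n)}{576\,C_1^2\,y_n}=2c\,d_nZ_n,\qquad c=\frac1{1152\,C_1^2}.
\]
By \eqref{Z}, $y_{n+1}\leq(1+r_n)(1-2cd_n+u^*r_n/\eta)y_n$. Since $r_n=o(d_n)$, this proves \eqref{contract}.

\textbf{Step 2.} By \eqref{contract} and $\sum d_n=+\infty$, we have $y_n<\eta$ infinitely often. For large $n$, \eqref{between} shows that $y_n<\eta$ implies $y_{n+1}\leq2\eta$, and \eqref{contract} shows that $y_n\geq\eta$ implies $y_{n+1}\leq y_n$. Thus $\limsup y_n\leq2\eta$ for every $\eta>0$. Using \eqref{between} once more, we obtain $\limsup Z/\eps\leq0$, that is,
\begin{equation}\label{limsup}
\limsup_{t\to+\infty}\left[\frac{\frac12\|x'(t)\|^2+\Phi(x(t))}{\eps(t)}+U(x(t))-U(p^*)\right]\leq0 .
\end{equation}
So $x$ is bounded, $\Phi(x(t))\to0$, and $\limsup U(x(t))\leq U(p^*)$. By weak lower semicontinuity, $p^*$ is the only weak cluster point of $x$, hence $x(t)\rightharpoonup p^*$. If $U$ is $\mu$-strongly convex, then
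\[
\tfrac\mu2\|x(t)-p^*\|^2\leq U(x(t))-U(p^*)-\langle\nabla U(p^*),x(t)-p^*\rangle ,
\]
so the convergence is strong. Then $U(x(t))\to U(p^*)$, and \eqref{limsup} gives the rate.

\textbf{Step 3.} It remains to produce a control. Since $|I_n|\to0$, there is a nondecreasing sequence $K_n\geq1$ with $K_n\to+\infty$ and $|I_n|\sqrt{K_n}\,M(K_n)\to0$. Define
\[
\beta_1=1,\qquad\beta_{n+1}=\min\{\beta_n+V(I_n)/\beta_n,\ K_{n+1}\}.
\]
This sequence is nondecreasing. If it were bounded, the first term would eventually realize the minimum, contradicting $\sum V(I_n)=+\infty$. Hence $\eps_n=1/\beta_n$ tends to $0$ and satisfies \eqref{slow} and \eqref{growth}. We interpolate linearly between the $a_n$, and take $\eps=1$ before $a_1$. Replacing $M(R)$ by $e^R$ in this construction gives one control for all gradients of polynomial growth.
\end{proof}

\section{The dampings which violate condition (D)}

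This section describes such dampings and proves Q$_2$. Put
\[
v_\tau(t)=\int_\tau^t\exp\Big(-\int_s^t\gamma\Big)\,ds .
\]
This is the velocity, under a unit force, of a particle which is at rest at time $\tau$. By variation of constants, on any interval containing $\tau$,
\begin{equation}\label{compare}
y(\tau)=0\ \text{ and }\ |y'+\gamma y|\leq K\quad\Longrightarrow\quad|y|\leq K|v_\tau| .
\end{equation}
The next lemma splits time into almost frictionless intervals $Q_k$ of a fixed length, and blocks $B_k$. By \eqref{compare}, a block dissipates little energy provided that the particle is at rest at one well chosen instant.

\begin{lemma}\label{structure}
If {\rm(D)} fails, one of the following holds.
\begin{enumerate}
\item[(a)] $\int_T^{+\infty}\gamma v_T^2\,dt\to0$ as $T\to+\infty$.
\item[(b)] There are $\ell>0$, consecutive compact intervals $Q_1,B_1,Q_2,B_2,\dots$ covering a half-line, and points $\tau_k\in B_k$, such that $|Q_k|=\ell$, $m(Q_k)\leq1$ and
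\begin{equation}\label{cost}
\sum_k\Big(m(Q_k)+\int_{B_k}\gamma v_{\tau_k}^2\,dt\Big)<+\infty .
\end{equation}
Moreover $[\min B_k,\tau_k]$ has length at most $6\ell$ and mass at most $1$. An interval $B_k$ may be a single point.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{Sdelta}, $S(\delta)<+\infty$ for some $\delta$. Put $\ell=\delta/6$ and cut $[t_0,+\infty)$ into cells of length $3\ell$. In each cell $J$ with $m(J)\leq1$, select an outer third $Q$ of least mass. Every point is at distance at least $\ell/2$ from one of the two outer thirds, so $V(J)\geq m(Q)\ell^2/4$. Hence the selected intervals $Q_1,Q_2,\dots$ satisfy $\sum m(Q_k)\leq4S(\delta)/\ell^2$.

Call \emph{blocks} the closed intervals between consecutive $Q_k$. If there are only finitely many $Q_k$, the remaining half-line is also a block. A cell contained in a block has mass greater than $1$, and an interval longer than $\delta$ contains a cell. Consequently, every subinterval of a block with mass at most $1$ is $\delta$-admissible, and an unbounded block has infinite mass.

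Let $B$ be a block. If $m(B)\leq1$, let $\tau$ realize the minimum in $V(B)$. Then $|v_\tau(t)|\leq e|t-\tau|$ on $B$, so
\begin{equation}\label{light}
\int_B\gamma v_\tau^2\leq e^2V(B).
\end{equation}

If $m(B)>1$, we follow \cite{HKT} and cut $B$ into consecutive pieces $P_i=[z_i,z_{i+1}]$, $i=0,1,\dots$, of equal mass $\mu\in[\frac13,\frac12]$. For each interior node $z_i$, let $V_i=V(P_{i-1}\cup P_i)$ and let $\bar z_i$ be the barycenter of $\gamma$ on $P_{i-1}\cup P_i$. One of these two pieces lies at distance at least $|\bar z_i-z_i|$ from $\bar z_i$. Hence $\mu(\bar z_i-z_i)^2\leq V_i$, and
\begin{equation}\label{median}
\int_{P_{i-1}\cup P_i}\gamma(t)(t-z_i)^2dt=V_i+2\mu(\bar z_i-z_i)^2\leq3V_i .
\end{equation}
If both endpoints of $P_j$ are interior nodes, it follows that
\begin{equation}\label{length}
\mu|P_j|^2\leq2\int_{P_j}\gamma(t)\big[(t-z_j)^2+(t-z_{j+1})^2\big]dt\leq6(V_j+V_{j+1}).
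\end{equation}
Take $\tau=z_1$. On $P_0$ we have $|v_\tau(t)|\leq e|t-z_1|$. On $P_i$ with $i\geq1$ we have
\[
0\leq v_\tau(t)\leq(t-z_i)+\sum_{1\leq j<i}e^{-(i-1-j)/3}|P_j| .
\]
By \eqref{median}, \eqref{length} and Young's convolution inequality for sequences,
\begin{equation}\label{heavy}
\int_B\gamma v_\tau^2\leq C\sum_iV_i
\end{equation}
with an absolute constant $C$.

The intervals $P_{i-1}\cup P_i$ are $\delta$-admissible, and form two non-overlapping families according to the parity of $i$. So the right-hand sides of \eqref{light} and \eqref{heavy}, summed over all blocks, are bounded by a multiple of $S(\delta)$. If there are infinitely many $Q_k$, this is (b). Otherwise the last block gives $\int_\tau^{+\infty}\gamma v_\tau^2<+\infty$. Since $0\leq v_T\leq v_\tau$ on $[T,+\infty)$ for $T\geq\tau$, we get (a).
\end{proof}

\begin{proof}[Proof of Q$_2$]
Let $\psi=\varphi^{-1}$, and write $x\circ\psi=r\cos\phi$ and $x'\circ\psi=-\omega r\sin\phi$. The equation becomes
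\[
r'=-\gamma r\sin^2\phi,\qquad\phi'=\omega\psi'-\gamma\sin\phi\cos\phi .
\]
With $y=r\sin\phi$, we have $(r^2)'=-2\gamma y^2$ and $|y'+\gamma y|\leq\omega\psi'r$.

In case (a), take $\psi(t)=t$, $\omega=1$, $r(T)=1$ and $\phi(T)=0$. By \eqref{compare}, $r^2\geq1-2\int_T^{+\infty}\gamma v_T^2>0$ on $[T,+\infty)$ if $T$ is large.

In case (b), choose $\omega$ with $\omega\ell\eta=\pi+1$. Start with $r=1$ at the left end of $Q_{k_0}$. Take $\psi'=1+\lambda_k$ on $Q_k$ for $k\geq k_0$, and $\psi'=1$ elsewhere, where the $\lambda_k\in[0,\eta]$ are chosen successively as follows. The increment of $\phi$ over $Q_k$ differs from $\omega\ell(1+\lambda_k)$ by at most $1/2$. So the choices $\lambda_k=0$ and $\lambda_k=\eta$ give phases at least $\pi$ apart at the end of $Q_k$. The flow of the phase equation preserves order and commutes with $\phi\mapsto\phi+\pi$, so these phases are still at least $\pi$ apart at $\tau_k$. By continuity, some $\lambda_k$ gives $y(\tau_k)=0$. Then \eqref{compare} yields
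\[
r^2\geq1-2\sum_{k\geq k_0}\Big(m(Q_k)+\omega^2\int_{B_k}\gamma v_{\tau_k}^2\Big),
\]
which is positive for large $k_0$ by \eqref{cost}.
\end{proof}

\begin{remark}\label{reversible}
The change of clock cannot be omitted from Q$_2$. Let $\gamma$ consist of pulses of mass $1$ and width $2^{-n}$, placed at times $t_n$ whose gaps are alternately $1$ and $\sqrt2$. Then (D) fails. Consider a bounded trajectory in finite dimension, with $\nabla\Phi$ locally Lipschitz. By \eqref{dW} and \eqref{harnack}, $x'\to0$ uniformly on the pulses. So a sequence of translates of $x$ converges to a solution of $y''+\nabla\Phi(y)=0$ which is at rest at the times $0$, $1$ and $1+\sqrt2$. By uniqueness, $y$ is even about each of these times. It therefore has the periods $2$ and $2\sqrt2$, and is constant. This constant minimizes $\Phi$, hence $W_\infty=0$. In particular, Q$_1$ cannot be obtained from linear examples.
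\end{remark}

\section{A strongly convex potential which is not minimized}

We now prove Q$_1$. Think of a bead sliding on a family of wires which all share the same two straight ends. On each passage through the middle, the bead takes a new wire with a slightly different travel time. This lets it be at rest at every $\tau_k$. The wires separate by spiralling around one another, and because of this all the forces involved derive from a single convex function. That function is supplied by the following result \cite[Theorem 1.10 and (1.9)]{AM}.

\begin{lemma}[Azagra and Mudarra]\label{extension}
Let $K\subset\R^d$ be compact, let $f:K\to\R$, and let $g:K\to\R^d$ be continuous. Suppose that $f(\tilde x)-f(x)\geq\langle g(x),\tilde x-x\rangle$ for all $x,\tilde x\in K$, and that equality implies $g(x)=g(\tilde x)$. Then there is a convex $F\in C^1(\R^d)$ with bounded gradient such that $F=f$ and $\nabla F=g$ on $K$.
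\end{lemma}

We first label the wires, using a Cantor set in the manner of Whitney \cite{Wh}. For each $\theta\in[0,1]$, fix an expansion $\theta=\sum_{j\geq1}d_j8^{-j}$. Identify the eight digits $d$ with the eight points $\hat d$ of $\{0,1\}^3$, and put $\Lambda(\theta)=\sum_j(2/5)^j\hat d_j\in[0,\frac23]^3$. If the expansions of $\theta$ and $\tilde\theta$ first differ at the index $j$, then
\[
|\theta-\tilde\theta|\leq8^{1-j},\qquad\|\Lambda(\theta)-\Lambda(\tilde\theta)\|\geq\tfrac13(2/5)^j .
\]
For an integer $n\geq1$, let $w(\theta,n)$ be the unit vector of $\R^5$ whose first four coordinates are $\big(\frac12\Lambda(\theta),\frac1{2n}\big)$ and whose last coordinate is positive. Since $(2/5)^2\geq1/8$,
\begin{equation}\label{label}
|\theta-\tilde\theta|\leq288\,\|w(\theta,n)-w(\tilde\theta,\tilde n)\|^2 .
\end{equation}

Next we define the wires. A large $\nu\geq1$, and then a small $\kappa>0$, will be fixed in Lemma \ref{convex}. Let
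\[
\zeta(s)=\kappa(1-s^2)^4e^{i\nu\operatorname{artanh}s}\ \text{ for }|s|<1,\qquad\zeta(s)=0\ \text{ for }|s|\geq1 .
\]
Then $\zeta\in C^3(\R;\mathbb C)$. Identify $\R^{11}$ with $\R\times\mathbb C^5$. For a unit vector $w\in\R^5$ and $\theta\in[0,1]$, put
\begin{gather*}
q(s)=\int_0^s\sqrt{1-|\zeta'|^2},\qquad c_w(s)=\big(q(s),\zeta(s)w\big),\qquad u(s)=\tfrac12\|c_w(s)\|^2,\\
b(s)=10^{-4}|\zeta(s)|^2,\qquad f_\theta(s)=\tfrac12s^2+\theta b(s).
\end{gather*}
We always take $\kappa$ so small that $|\zeta|,|\zeta'|\leq\frac12$ and $|b|,|b'|,|b''|\leq\frac14$. The curve $c_w$ has unit speed, and it does not depend on $w$ for $|s|\geq1$. The function $u$ does not depend on $w$ at all, and $|u'(s)|\leq\|c_w(s)\|\leq|s|+1$.

Consider $(s,v,\epsilon,\theta,n)$ such that $|s|,|v|\leq10$, $\epsilon,\theta\in[0,1]$, and $|v|\geq1$ if $|s|<1$. With $w=w(\theta,n)$, we associate to it the \emph{jet} $(x,f,g)$ given by
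\begin{equation}\label{jet}
\begin{gathered}
x=c_w(s),\qquad f=f_\theta(s),\\
g=\big(f_\theta'(s)+\epsilon u'(s)\big)c_w'(s)-v^2c_w''(s)-\epsilon c_w(s).
\end{gathered}
\end{equation}
Since $\langle c_w',c_w''\rangle=0$ and $\langle c_w,c_w'\rangle=u'$, we have $\langle g,c_w'(s)\rangle=f_\theta'(s)$. If $|s|\geq1$, then $g=(s,0)$.

\begin{lemma}\label{convex}
The numbers $\nu$ and $\kappa$ can be chosen so that every jet satisfies $\|g\|\geq|\zeta(s)|$, and any two jets satisfy
\begin{equation}\label{gap}
\tilde f-f-\langle g,\tilde x-x\rangle\geq\tfrac1{64}\|\tilde x-x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The component of $g$ in $\mathbb C^5$ is $Gw$, where
\[
G=\big(f_\theta'(s)+\epsilon u'(s)\big)\zeta'(s)-v^2\zeta''(s)-\epsilon\zeta(s).
\]
Let $|s|<1$. Then $|f_\theta'+\epsilon u'|\leq4$, and
\[
\frac{\zeta'}\zeta=\frac{i\nu-8s}{1-s^2},\qquad\frac{\zeta''}\zeta=\frac{-\nu^2+O(\nu)}{(1-s^2)^2},\qquad\frac G\zeta=\frac{\nu^2v^2+O(\nu)}{(1-s^2)^2},
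\]
with absolute implied constants. As $|v|\geq1$, we can fix $\nu$ so large that
\begin{equation}\label{inward}
|G|\geq|\zeta(s)|,\qquad\operatorname{Re}\big(\overline G\zeta(s)\big)\geq\tfrac12|G||\zeta(s)| .
\end{equation}
This proves the first assertion. From now on, $C$ denotes constants which depend only on $\nu$. The formulas above give
\[
|G|+\|\zeta'\|_\infty+\|\zeta''\|_\infty+\|c_w''\|_\infty\leq C\kappa,\qquad|G||\zeta'(s)|^2\leq C\kappa^2|\zeta(s)| .
\]
Let $\sigma\in\R$ and $d=|\sigma-s|$. By Taylor's formula, \eqref{inward} and the inequality $|\zeta'|d\leq\frac14|\zeta|+|\zeta'|^2d^2/|\zeta|$,
\begin{align*}
\operatorname{Re}\big(\overline G\zeta(\sigma)\big)&\geq\tfrac12|G||\zeta(s)|-|G||\zeta'(s)|d-C\kappa^2d^2\\
&\geq\tfrac14|\zeta(s)|^2-C\kappa^2d^2 .
\end{align*}
The resulting bound also holds for $|s|\geq1$, where $G=\zeta(s)=0$. Since $|\zeta(\sigma)|^2\leq2|\zeta(s)|^2+C\kappa^2d^2$, we obtain for every jet
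\begin{equation}\label{transverse}
\operatorname{Re}\big(\overline G\zeta(\sigma)\big)\geq\tfrac18|\zeta(\sigma)|^2-C\kappa^2d^2 .
\end{equation}

Now let the second jet have $\tilde x=c_{\tilde w}(\sigma)$ and $\tilde f=f_{\tilde\theta}(\sigma)$. Put $\rho=1-\langle w,\tilde w\rangle=\frac12\|w-\tilde w\|^2\leq2$. The left-hand side of \eqref{gap} equals
\[
\Big[f_\theta(\sigma)-f_\theta(s)-\langle g,c_w(\sigma)-c_w(s)\rangle\Big]+(\tilde\theta-\theta)b(\sigma)+\rho\operatorname{Re}\big(\overline G\zeta(\sigma)\big).
\]
As a function of $\sigma$, the bracket vanishes at $s$ together with its derivative. Since $\|g\|\leq C$, its second derivative is at least $\frac34-C\kappa$. So the bracket is at least $d^2/4$ for small $\kappa$. By \eqref{label}, the second term is at least $-576\cdot10^{-4}\rho|\zeta(\sigma)|^2\geq-\frac1{16}\rho|\zeta(\sigma)|^2$. With \eqref{transverse}, and for $\kappa$ small enough, the sum is therefore at least
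\[
\tfrac18d^2+\tfrac1{16}\rho|\zeta(\sigma)|^2 .
\]
Finally $\|\tilde x-x\|^2\leq2d^2+4\rho|\zeta(\sigma)|^2$, and \eqref{gap} follows.
\end{proof}

The wires are now fixed, and we turn to the motion along them. The substitution $t\mapsto t/\omega$ replaces $(\gamma,\eps,\Phi)$ by $\big(\omega^{-1}\gamma(\cdot/\omega),\,\omega^{-2}\eps(\cdot/\omega),\,\omega^{-2}\Phi\big)$ and leaves $U$ unchanged. It does not affect the assertion Q$_1$, and it replaces $\ell$ by $\omega\ell$ in Lemma \ref{structure}. So we are free to prescribe the value of $\ell$.

\begin{lemma}\label{steer}
Assume that {\rm(D)} fails. After such a rescaling, there are a time $T$ with $\eps(T)\leq1$, a function $\vartheta:[T,+\infty)\to[0,1]$ and a solution on $[T,+\infty)$ of
\begin{equation}\label{scalar}
s''+\gamma(t)s'+f_{\vartheta(t)}'(s)+\eps(t)u'(s)=0
\end{equation}
with the following properties:
\begin{enumerate}
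\item[(i)] $|s(T)|>1$, $|s|\leq10$, $|s'|\leq10$, and $|s'|\geq1$ whenever $|s|\leq1$;
\item[(ii)] $\vartheta$ is constant on each connected component of $\{t:|s(t)|<1\}$;
\item[(iii)] the energy $E=\frac12s'^2+f_\vartheta(s)+\eps u(s)$ has a limit $E_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $T$ large, in particular $61\eps(T)\leq\frac14$, and start with $s'(T)=0$ and $E(T)=50$. Under (ii), $E$ is absolutely continuous and $E'=-\gamma s'^2+\eps'u(s)\leq0$. Hence $|s|,|s'|\leq10$, $u(s)\leq61$, and
\begin{equation}\label{Ebounds}
0\leq E-\tfrac12(s^2+s'^2)\leq\tfrac12,\qquad E(t)\geq50-\tfrac14-\int_T^t\gamma s'^2 .
\end{equation}
So it suffices to arrange (ii) and $\int_T^{+\infty}\gamma s'^2\leq9$. Indeed, then $E\geq40$, and (i) and (iii) follow. Note that $|s''+\gamma s'|\leq11$ wherever $\vartheta=0$.

In case (a) of Lemma \ref{structure}, take $\vartheta=0$. By \eqref{compare}, $\int_T^{+\infty}\gamma s'^2\leq121\int_T^{+\infty}\gamma v_T^2\leq9$ for large $T$.

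In case (b), let $T=\min Q_{k_0}$. We shall take $\vartheta=0$ on the blocks, and choose $\vartheta$ on $Q_k$ so that $s'(\tau_k)=0$. By \eqref{compare}, this gives
\[
\int_{Q_k\cup B_k}\gamma s'^2\leq100\,m(Q_k)+121\int_{B_k}\gamma v_{\tau_k}^2 .
\]
By \eqref{cost}, the sum of these bounds over $k\geq k_0$ is at most $9$ for large $k_0$. Arguing by induction on $k$, we may thus assume that the solution is built up to $\alpha=\min Q_k$, with $40\leq E(\alpha)\leq50$. It remains to obtain $s'(\tau_k)=0$.

\textbf{Step 1: choice of $\ell$.} For the conservative equation $s''+f_\theta'(s)=0$ at an energy $E_0\in[39,50]$, the time between consecutive zeros of $s'$ is
\[
P(\theta)=\pi+\int_{-1}^1\Big[\big(2E_0-s^2-2\theta b(s)\big)^{-1/2}-\big(2E_0-s^2\big)^{-1/2}\Big]ds .
\]
Thus $P(0)=\pi$, $P(\theta)\leq4$, and $P(1)\geq\pi+c_0$ with $c_0=10^{-3}\int b>0$. Fix an integer $N$ with $Nc_0\geq4\pi$, and rescale time so that $\ell=4N+5$. This is done once, before $k_0$ is chosen.

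\textbf{Step 2: trial solutions.} Write $s=r\cos\phi$ and $s'=-r\sin\phi$. With $A=\vartheta b'(s)+\eps u'(s)$, equation \eqref{scalar} reads
\begin{equation}\label{polar}
r'=-\gamma r\sin^2\phi+A\sin\phi,\qquad\phi'=1-\gamma\sin\phi\cos\phi+\frac Ar\cos\phi .
\end{equation}
Let $j$ be the least integer with $j\pi\geq\phi(\alpha)$. For a parameter $\theta\in[0,1]$, use on $Q_k$ the feedback
\[
\vartheta=\theta\ \text{ if }j\pi<\phi<(j+N)\pi,\qquad\vartheta=0\ \text{ otherwise}.
\]
If $r\geq2$, then $b'(r\cos\phi)$ vanishes for $\phi$ within $\pi/3$ of $\pi\mathbb Z$. So for $2\leq r\leq11$ the right-hand side of \eqref{polar} is Lipschitz in $(r,\phi,\theta)$, with a constant $C(1+\gamma(t))$ independent of $j$ and $k$.

For large $k_0$, the interval $[\alpha,\tau_k]$ has mass at most $1.1$. The inequality $E'\geq-2\gamma E+61\eps'$ then keeps $E\geq40e^{-2.2}-\frac14>4$, hence $\sqrt7\leq r\leq10$ by \eqref{Ebounds}. This applies on $Q_k$, and it continues to apply up to $\tau_k$ because, as we check next, the feedback is already off at the end of $Q_k$. The trial phase $\phi_\theta$ therefore depends continuously on $\theta$.

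\textbf{Step 3: adjusting the phase.} Let $\beta=\max Q_k$. Suppose first that $\gamma$ and $\eps$ are replaced by $0$ on $Q_k$, with the same data at $\alpha$. The conserved energy lies in $[39,50]$, and Step 1 gives
\[
\phi_\theta(\beta)>(j+N)\pi+1\ \text{ for all }\theta,\qquad\phi_0(\beta)-\phi_1(\beta)=N\big(P(1)-\pi\big)\geq4\pi .
\]
By Gronwall's lemma, restoring $\gamma$ and $\eps$ changes these phases by $O(m(Q_k)+\eps(\alpha))$, uniformly in $\theta$ and in the data at $\alpha$. For large $k_0$ we thus have $\phi_\theta(\beta)>(j+N)\pi$ and $\phi_0(\beta)-\phi_1(\beta)\geq3\pi$. In particular the feedback is off at $\beta$, as it is at $\alpha$. So $\vartheta$ changes value only when $\phi\in\pi\mathbb Z$, where $|s|=r>1$. This gives (ii).

On $[\beta,\tau_k]$, which has length at most $6\ell$ and mass at most $1$,
\[
\phi_\theta'=1-\gamma\sin\phi_\theta\cos\phi_\theta+O(\eps(\alpha)).
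\]
Without the last term, the flow preserves order and commutes with translation by $\pi$, so a gap of at least $3\pi$ persists. By Gronwall's lemma, the last term changes each phase by $O(\eps(\alpha))$. Hence $\phi_0(\tau_k)-\phi_1(\tau_k)\geq2\pi$ for large $k_0$. By continuity, some $\theta$ gives $\phi_\theta(\tau_k)\in\pi\mathbb Z$, that is, $s'(\tau_k)=0$.
\end{proof}

\begin{proof}[Proof of Q$_1$]
Take $s$ and $\vartheta$ from Lemma \ref{steer}, and call \emph{crossings} the components of $\{t:|s(t)|<1\}$. During a crossing, $s$ runs monotonically through $(-1,1)$ with speed between $1$ and $10$. So the crossings are locally finite and can be numbered $n=1,2,\dots$ Let $\theta_n$ be the value of $\vartheta$ on the $n$th one. Define
\[
x(t)=c_{w(\theta_n,n)}(s(t))\ \text{ on the $n$th crossing},\qquad x(t)=\big(q(s(t)),0\big)\ \text{ if }|s(t)|\geq1 .
\]
All wires agree to second order at $s=\pm1$, so $x$ is $C^1$ and $x'$ is locally absolutely continuous. Let $(x(t),f(t),g(t))$ be the jet \eqref{jet} of $(s(t),s'(t),\eps(t),\vartheta(t),n)$; the value of $n$ is irrelevant outside the crossings. Since $x''+\gamma x'=(s''+\gamma s')c_w'+s'^2c_w''$, equation \eqref{scalar} gives
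\begin{equation}\label{eqg}
x''(t)+\gamma(t)x'(t)+g(t)+\eps(t)x(t)=0\qquad(t\geq T).
\end{equation}

Let $\mathcal J$ be the closure of the set of these jets, and $K$ its projection on the first factor. Both sets are compact. Inequality \eqref{gap} extends to $\mathcal J$, and shows that $f$ is determined by $x$ on $\mathcal J$. We claim that $g$ is determined by $x$ as well.

Let $(x,f,g)\in\mathcal J$ be the limit of the jets at times $t_i$. The first coordinate of $x$ determines $s=\lim s(t_i)$. If $|s|\geq1$, then $g=(s,0)$. If $|s|<1$, then $t_i$ eventually belongs to a crossing, of number $n_i$ say. As $\zeta(s)\neq0$, the point $x$ also determines $w=\lim w(\theta_{n_i},n_i)$. There are two cases.
\begin{itemize}
\item The fourth coordinate of $w$ is $1/(2n)$. Then $n_i=n$ for large $i$, and $t_i$ tends to the unique time $t$ of that crossing with $s(t)=s$. Thus $g=g(t)$.
\item The fourth coordinate of $w$ is $0$. Then $t_i\to+\infty$ and $\eps(t_i)\to0$. By \eqref{label}, $\theta_{n_i}$ has a limit $\theta$ which depends only on $w$. Also $s'(t_i)^2\to2(E_\infty-f_\theta(s))$. So \eqref{jet} determines $g$.
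\end{itemize}
This proves the claim. Having compact graphs, $f$ and $g$ are continuous functions on $K$.

By \eqref{gap}, the pair $f(x)-\frac1{128}\|x\|^2$, $g(x)-\frac1{64}x$ satisfies the inequality of Lemma \ref{extension}, strictly when $x\neq\tilde x$. Let $F$ be the extension given by that lemma, and put $\Phi=F+\frac1{128}\|\cdot\|^2$. Then $\Phi$ is strongly convex and $C^1$, its gradient has linear growth, and $\nabla\Phi=g$ on $K$.

By \eqref{eqg}, $x$ is a bounded solution of \GAVD{} on $[T,+\infty)$, with $U=\frac12\|\cdot\|^2$. Carath\'eodory's existence theorem and the linear growth of $\nabla\Phi$ extend it back to $t_0$. Finally, $\nabla\Phi$ does not vanish on $K$: it equals $(s,0)$ where $|s|\geq1$, and its norm is at least $|\zeta(s)|>0$ where $|s|<1$. Therefore
\[
\Phi(x(t))\geq\min_K\Phi>\Phi^*\qquad\text{for all }t\geq T .
\]
This proves Q$_1$, and with it Theorem \ref{Nec}.
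\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. 38 (2000), 1102--1119.

\bibitem{ACa} H. Attouch and A. Cabot, Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity, J. Differential Equations 263 (2017), 5412--5458.

\bibitem{ACR} H. Attouch, Z. Chbani and H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018), 1065--1094.

\bibitem{AC} H. Attouch and M.-O. Czarnecki, Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria, J. Differential Equations 179 (2002), 278--310.

\bibitem{AM} D. Azagra and C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, Proc. London Math. Soc. 114 (2017), 133--158. Numbering as in arXiv:1507.03931.

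\bibitem{CEG} A. Cabot, H. Engler and S. Gadat, On the long time behavior of second order differential equations with asymptotically small dissipation, Trans. Amer. Math. Soc. 361 (2009), 5983--6017.

\bibitem{EMM} M. Elloumi, R. May and C. Mnasri, Asymptotic for a second order evolution equation with vanishing damping term and Tikhonov regularization, arXiv preprint, November 2017.

\bibitem{H96} L. Hatvani, Integral conditions on the asymptotic stability for the damped linear oscillator with small damping, Proc. Amer. Math. Soc. 124 (1996), 415--422.

\bibitem{H18} L. Hatvani, On the asymptotic stability for intermittently damped nonlinear oscillators, Electron. J. Qual. Theory Differ. Equ. 2018, No. 66, 1--19.

\bibitem{HKT} L. Hatvani, T. Krisztin and V. Totik, A necessary and sufficient condition for the asymptotic stability of the damped oscillator, J. Differential Equations 119 (1995), 209--223.

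\bibitem{HT} L. Hatvani and V. Totik, Asymptotic stability of the equilibrium of the damped oscillator, Differential Integral Equations 6 (1993), 835--848.

\bibitem{La} S. C. L\'aszl\'o, On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping, J. Differential Equations 362 (2023), 355--381.

\bibitem{PS93} P. Pucci and J. Serrin, Precise damping conditions for global asymptotic stability for nonlinear second order systems, Acta Math. 170 (1993), 275--307.

\bibitem{PS94} P. Pucci and J. Serrin, Asymptotic stability for intermittently controlled nonlinear oscillators, SIAM J. Math. Anal. 25 (1994), 815--835.

\bibitem{Sm} R. A. Smith, Asymptotic stability of $x''+a(t)x'+x=0$, Quart. J. Math. Oxford (2) 12 (1961), 123--126.

\bibitem{SC} Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, preprint, arXiv:2612.10930 (2026).

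\bibitem{Wh} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514--517.

\end{thebibliography}

\end{document}
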